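# Active Ranking from Top-$m$ Feedback: Exact Constants and Scale-Free Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study probably approximately correct (PAC) ranking of $n$ items under the Plackett-Luce (PL) model, when the learner adaptively plays subsets of size $k$ and observes the top $m$ items of each. For an additive tolerance $\epsilon$ on the weights, the known bounds are of order $\frac{n}{m\epsilon^2}\ln\frac n\delta$, with far-apart constants. We show that the optimal sample complexity is
$$\frac{1-\delta+o(1)}{\epsilon^2}\,\max\Big\{\frac{4n}{I_{k,m}}\ln\frac{n^2}{\delta},\ 8\ln\frac1\delta\Big\},\qquad I_{k,m}=\sum_{z=k-m+1}^{k}\Big(1-\frac1z\Big),$$
as $n\to\infty$ and $\epsilon\to0$, uniformly in $k$, $m$ and $\delta\le\frac12$. The lower bound holds for all algorithms. We then consider the stronger, scale-free objective of ordering every pair whose preference probability is at least $\frac12+\epsilon$. Using subsets of size at most $k$, we achieve it in $O\big(\frac{n}{m\epsilon^2}\ln\frac n\delta\big)$ rounds with no assumption on the weights, which is $m$ times faster than is possible with pairwise comparisons. We determine the exact constant for this objective too.

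## 1 Introduction

A search engine or recommender system can show a user several items at once and record which few are liked best. How much faster does this reveal the order of a catalogue than asking about one pair at a time?

Saha and Gopalan (2019) posed this question in the PL model. They required the correct order for all pairs whose weights, scaled to have maximum $1$, differ by at least $\epsilon$. They gave upper bounds of order $\frac{n}{m\epsilon^2}\ln\frac n\delta$, and lower bounds of the same order for symmetric algorithms.

Two issues remain. First, the constants are far apart: for winner feedback their proofs give $2048$ and $1/1024$. Bounds this loose cannot show whether the subset size matters. Second, an additive tolerance says nothing about the order among items of weight below $\epsilon$, which may be almost all items. Their conversion to a guarantee on preference probabilities needs the weights to be bounded below.

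This paper resolves both issues. Its contributions are as follows.

1. We determine the sample complexity of the additive problem up to a factor $1+o(1)$, for all $k$ and $m$ (Theorem 1). With winner feedback, for example, subsets of size $k$ beat pairs by exactly the factor $2(k-1)/k$.

2. For the multiplicative objective, we give an algorithm that takes $O\big(\frac{n}{m\epsilon^2}\ln\frac n\delta\big)$ rounds for all parameter values and arbitrary weights (Section 5.3). Its leading constant is also optimal.

3. We prove the matching lower bounds without a symmetry assumption (Section 6). They bound the stopping time with probability $1-\delta-o(1)$, and not only in expectation.

The algorithms spend a small part of the budget on covering the items by slightly overlapping blocks of nearly equal weight. They sort each block by log-rank scores rather than by broken pairs, and merge the results with no loss of tolerance. The main lower bound plants a few strong and a few weak items among many intermediate ones, and changes the measure at two items at once.

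**Related Work.** For the additive objective with winner feedback, Ren, Liu and Shroff (2018) obtained the order $\frac n{\epsilon^2}\ln\frac n\delta$ under bounded weight ratios, including a lower bound for all algorithms. The multiplicative objective was studied with pairwise comparisons by Szörényi et al. (2015) and Falahatgar et al. (2018). The latter achieve $O(n\epsilon^{-2}\ln n)$ comparisons at confidence $1-1/n$. Chierichetti et al. (2026) learn all choice distributions of a PL model with $\Theta(n\epsilon^{-2}\ln n)$ winner queries. Alovisetti, Mussi and Metelli (2026) treat a scale-free objective in log-concave utility models, with all items shown in every round. Ren, Liu and Shroff (2021) study multi-wise comparisons that are correct with a fixed probability. All of these bounds hold up to constant or logarithmic factors. Sharp constants have been obtained for sorting with a fixed error rate (Gu and Xu, 2023) and for best-arm elimination algorithms (Hassidim, Kupfer and Singer, 2020).

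Several of our ingredients are borrowed:

- The pivot phase of Algorithm 1 follows Saha and Gopalan.
- Grouping items around representatives appears in Falahatgar et al. and Chierichetti et al. Our version uses the noisy search of Feige et al. (1994) and the shifting idea of Hochbaum and Maass (1985).
- The scores are those of Savage (1956) and Cox (1972). The quantity $I_{k,m}$ is a Fisher information, familiar from offline Cramér–Rao bounds (Hajek, Oh and Xu, 2014; Khetan and Oh, 2016).
- The role of intermediate parameters in sequential testing goes back to Kiefer and Weiss (1957). Gaining a factor $\ln n$ by counting neighbouring instances is an idea of Kalyanakrishnan et al. (2012), also used by Saha and Gopalan.
- Saving a factor $1-\delta$ by giving up at random is standard in noisy search (see Gu and Xu).

## 2 Preliminaries

**Notation.** Item $i\in[n]$ has weight $\theta_i>0$ and log-weight $u_i=\ln\theta_i$. We assume $\max_i\theta_i=1$ and allow ties. We write $\theta(R)=\sum_{i\in R}\theta_i$. The *diameter* of a set is the largest value of $u_i-u_j$ within it. The indicator of item $i$ is $e_i$. For a distribution $p$ and a function $h$ on items, $p(h)$ and $\mathrm{Var}_p(h)$ are the mean and variance.

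Let $H_s$ be the $s$-th harmonic number, and let $f(s)=s-H_s=I_{s,s-1}$, with $f(0)=0$. Since $1-1/z$ increases with $z$, the function $f$ is superadditive and $I_{k,m}$ increases with $k$. For $m<k$,
$$\tfrac m2\le I_{k,m}\le m,\qquad I_{k,m}\ge m(1-H_k/k),\qquad f(s)\ge\tfrac{s-1}2. \tag{1}$$

The symbol $o(1)$ refers to the limit $n\to\infty$, $\epsilon\to0$, at unrelated rates and uniformly in all other problem parameters. Throughout, $\xi$ is a small constant with $1/\xi$ an integer, fixed before this limit is taken. Constants in $O(\cdot)$ are absolute, and those in $O_\xi(\cdot)$ may depend on $\xi$. The letter $C$ denotes a sufficiently large absolute constant, and $L=\ln(n/\delta)$.

### 2.1 The Plackett-Luce Model

Items are drawn from a set $S$ without replacement, in *stages*. At a stage where the undrawn items form the *risk set* $R$, item $i\in R$ is drawn with probability $p_i=\theta_i/\theta(R)$. We use three facts.

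**(P1)** A full PL ranking of $S$ induces a full PL ranking on each subset. Indeed, it is the order of independent exponential clocks with rates $\theta_i$.

**(P2)** Say that $i,j\in S$ *duel* if at least one of them is drawn. The one drawn first wins. In repeated plays of $S$, successive duels are independent, and $i$ wins each with probability $p_{ij}=\theta_i/(\theta_i+\theta_j)$.

**(P3)** If $|S|=k$ and $i\in S$ has $\theta_i\ge c\max_{j\in S}\theta_j$, then $i$ is among the first $m$ draws with probability at least $cm/k$. Indeed, it is missed with probability at most $\prod_{z=k-m+1}^k(1-c/z)$. This product is convex in $c\in[0,1]$, with end values $1$ and $1-m/k$.

## 3 Problem Setup

### 3.1 Feedback model

In each round the learner plays a set $S$ with $|S|\le k$ and sees the first $\min(m,|S|-1)$ draws. We take $1\le m<k\le n$, since $m=k-1$ already reveals a full ranking. Winner feedback is the case $m=1$.

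### 3.2 Performance Objective: Correctness and Sample Complexity

Let $0<\epsilon<\frac12$ and $0<\delta\le\frac12$.

**Definition (Forced pairs).** Under the *additive* objective, the pair $(i,j)$ is forced if $\theta_i\ge\theta_j+\epsilon$. Under the *multiplicative* objective, it is forced if $p_{ij}\ge\frac12+\epsilon$. A ranking is *correct* if it puts $i$ before $j$ for every forced pair $(i,j)$.

Every forced pair has $u_i-u_j\ge\gamma$, where
$$\gamma=-\ln(1-\epsilon)\ge\epsilon\quad\text{(additive)},\qquad \gamma=\ln\tfrac{1+2\epsilon}{1-2\epsilon}\ge4\epsilon\quad\text{(multiplicative)}.$$
Both inequalities are tight up to a factor $1+o(1)$.

An algorithm is *$(\epsilon,\delta)$-PAC* if, on every instance, it stops after an almost surely finite number $\tau$ of rounds and is correct with probability at least $1-\delta$. Let $N_{\rm add}$ and $N_{\rm mul}$ be the infima of $\sup_\theta\mathbf E_\theta\tau$ over such algorithms. For $N_{\rm add}$ we require $|S|=k$ in every round, as Saha and Gopalan do. For $N_{\rm mul}$ we allow $|S|\le k$.

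Put $J_m=\lceil m/2\rceil$ for $m\ne3$, and $J_3=7/4$. Define
$$F_{\rm add}=\frac1{\epsilon^2}\max\Big\{\frac{4n\ln(n^2/\delta)}{I_{k,m}},\ 8\ln\frac1\delta\Big\},\qquad F_{\rm mul}=\frac n{4\epsilon^2}\max\Big\{\frac{\ln(n^2/\delta)}{I_{k,m}},\ \frac{\ln(n/\delta)}{J_m}\Big\}.$$
Both are $\Theta\big(\frac{nL}{m\epsilon^2}\big)$.

**Theorem 1 (Exact Sample Complexity).** *As $n\to\infty$ and $\epsilon\to0$, uniformly over $1\le m<k\le n$ and $0<\delta\le\frac12$,*
$$N_{\rm add}=(1-\delta+o(1))\,F_{\rm add},\qquad N_{\rm mul}=(1-\delta+o(1))\,F_{\rm mul}.$$

**Remark 1.** Smaller sets are necessary for the multiplicative objective when $k\ge m+2$. If two items are arbitrarily lighter than all the others, then plays of size exactly $k$ almost never draw either one, so no worst-case bound exists. Alovisetti et al. (2026) quantify this obstruction for $k=n$, $m=1$. When $k=m+1$, sets can be padded to size $k$ by (P1).

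## 4 Score Estimation with PL Preference Data

An *experiment* picks a possibly random set $S$ and draws a fixed number of items from it. Fix a *reference set* $U\subseteq[n]$ and positive surrogate weights $(w_x)_{x\in U}$. Call $w$ *$\eta$-accurate* if the numbers $\ln(\theta_x/w_x)$, $x\in U$, lie in an interval of length $\eta$.

A *$U$-stage* is a stage that draws an item of $U$. The *score* of $x\in U$ is
$$X_x=\sum_{U\text{-stages}}\Big(\mathbf 1(x\text{ is drawn})-\frac{w_x\mathbf 1(x\in R)}{w(R\cap U)}\Big).$$
At a $U$-stage, let $\pi_x=\theta_x\mathbf 1(x\in R)/\theta(R\cap U)$ for $x\in U$. For a pair $i,j\in U$, define
$$q=\Pr(i\text{ is drawn})+\Pr(j\text{ is drawn}),\qquad \mathcal V=\mathbf E\sum_{U\text{-stages}}\mathrm{Var}_\pi(e_i-e_j).$$

The error $\eta$ of the surrogate may be far larger than the gap we wish to detect. The next lemma shows that symmetry cancels the resulting bias.

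**Lemma 2 (Error exponent of the scores).** *Let $w$ be $\eta$-accurate, with $\eta\le1/C$. Suppose that $w_i=w_j$, that the law of $S$ is invariant under swapping $i$ and $j$, and that $\mathcal V\ge q/4$. If $0<\beta\le u_i-u_j$, then*
$$\mathbf E\,e^{-\beta(X_i-X_j)/2}\le\exp\big(-(1-O(\eta))\,\beta^2\mathcal V/8\big).$$

We call $(1-O(\eta))\beta^2\mathcal V/8$ the *exponent* of the experiment. Suppose independent experiments have total exponent at least $\Lambda$. By Markov's inequality, the total score of $i$ then exceeds that of $j$ except with probability $e^{-\Lambda}$.

**Lemma 3 (Information in a block).** *Let $U=B$ have size $s\ge2$ and diameter at most $\eta\le1/C$, and let $w\equiv1$.*

*(a) If $\mu<\kappa$ items are drawn from a uniformly random $\kappa$-subset of $B$, then $\mathcal V\ge(1-O(\eta))\,2I_{\kappa,\mu}/(s-1)$.*

*(b) If $S\supseteq B$ is fixed, then $\mathcal V\ge(1-\eta^2)\Pr(i,j\text{ duel})$.*

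*In both cases $\mathcal V\ge q/4$.*

We say that the experiment in (a) gives $B$ *information* $I_{\kappa,\mu}$. Put $\alpha=4(1+C\xi)/\gamma^2$. Taking $\beta=\gamma$ in Lemma 2 gives the following.

**Corollary 4.** *Let $B$ have size $s$ and diameter at most $\xi$. Suppose a fixed list of independent experiments of type (a) gives it total information at least $\alpha(s-1)\Lambda$. Then sorting $B$ by total score misorders any given forced pair with probability at most $e^{-\Lambda}$.*

## 5 Algorithms

Both algorithms first compute integer labels for the items, then form blocks, and finally sort and merge the blocks. If a step is undefined, or the budget in the relevant theorem is reached, they stop with an arbitrary ranking. Let $\Lambda_2=\ln(4n^2/\delta)$.

### 5.1 Blocks and merging

A labelling $g:[n]\to\mathbb Z$ is *ordered* if $g(j)\ge g(i)+2$ implies $\theta_i>\theta_j$. It is *fine* on $U$ if $|u_i-u_j|\le\xi^2$ whenever $i,j\in U$ and $|g(i)-g(j)|\le1$.

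**Lemma 5 (Lossless merging).**

*(a) From a labelling that is fine on $U$, one can compute subsets of $U$, called blocks, with these properties. Each block has diameter at most $\xi$. Each label occurs in at most two blocks. The block sizes sum to at most $(1+\xi)|U|$. Each nonempty set $U\cap g^{-1}\{a,a+1\}$ lies in some block.*

*(b) From an ordered labelling and a correct ranking of each set $g^{-1}\{a,a+1\}$, one can compute a correct ranking of $[n]$.*

### 5.2 The *Pivot-and-Score* algorithm

Let $\lambda=\xi/1000$ and $\rho=\xi^2/3$. Let $\zeta>0$ be sufficiently small in terms of $\xi$.

**Algorithm 1: *Pivot-and-Score* (additive objective)**

1. Let $b$ be any item, and let $t_0=\lceil CL\rceil$. Go through the other items in groups of $k-1$. Play each group with the current $b$, padded to size $k$, for $\lceil2kt_0/m\rceil$ rounds. Say that $x$ *beats* $y$ if they duel at least $t_0$ times in these rounds and $x$ wins more than $2/3$ of the first $t_0$ duels. While some item of the set beats $b$, make it the new $b$, at most $k$ times.

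2. Let $t=\lceil\xi\epsilon^{-2}\ln(16n/\delta)\rceil$. Group the items around the final $b$ in the same way, and play each set $\lceil6kt/m\rceil$ times. Let $\hat p_{ib}$ be the fraction won by $i$ of its first $t$ duels with $b$ in its own group, and let $\hat p_{bb}=\frac12$. Put $\hat v_i=\hat p_{ib}/(1-\hat p_{ib})$.

3. Put $g(i)=\lfloor-\rho^{-1}\ln\max(\hat v_i,\lambda)\rfloor$ and $g^*=\lfloor-\rho^{-1}\ln\lambda\rfloor$. Sort the *light* set $\{g\ge g^*-1\}$ by $\hat p_{ib}$. Form the blocks of the *heavy* set $\mathcal H=\{g<g^*\}$.

4. Sort each block $B$ by total score, using one of three designs.
   - **(A) $k\le\zeta n$.** If $s=|B|\ge k$, play $\lceil\alpha(s-1)\Lambda_2/I_{k,m}\rceil$ uniform $k$-subsets of $B$. Otherwise play a fixed $k$-set containing $B$ for $\lceil64k\Lambda_2/(\lambda m\epsilon^2)\rceil$ rounds. Use $U=B$ and $w\equiv1$.
   - **(B) $k>\zeta n$ and $|\mathcal H|\le\ln^2n$.** Play a fixed $k$-set containing $\mathcal H$ for $\lceil(1+C\xi)\epsilon^{-2}\max(8,4n/m)\ln(4\ln^4n/\delta)\rceil$ rounds, shared by all blocks. Use $U=B$ and $w\equiv1$.
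   - **(C) Otherwise.** Play $\lceil(1+C\xi)4n\Lambda_2/(m\epsilon^2)\rceil$ uniform $k$-subsets of $[n]$, shared by all blocks. Use $U=\mathcal H$, with $w_x=\hat v_x$ outside $B$ and $w_x=\hat v_{x_0}$ on $B$, for a fixed $x_0\in B$.

5. Merge the rankings by Lemma 5(b).

**Theorem 6 (*Pivot-and-Score*: Correctness and Sample Complexity).** *If $n$ and $1/\epsilon$ are large enough in terms of $\xi$, then Algorithm 1 is $(\epsilon,\delta)$-PAC for the additive objective. It plays only sets of size $k$, and always stops within $(1+O(\xi))F_{\rm add}$ rounds.*

### 5.3 The *Ladder-and-Score* algorithm

When weight ratios are unbounded, no single pivot can serve all items. We replace it by a *ladder*, a sorted list of well-separated items that is grown in batches of $\lceil m/2\rceil$.

**Lemma 7 (*Build-the-Ladder*).** *In $O_\xi(nL/m)$ rounds, using sets of size at most $m+1$, one can compute a labelling that is ordered and fine on $[n]$ with probability at least $1-\delta/2$.*

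Choose $s_0=s_0(\xi)$ so that $H_s\le\xi s$ for all $s\ge s_0$. A block is *small* if its size is at most $s_0$, and *large* otherwise. Small blocks contain few pairs, so they need less confidence. Put $\Lambda_1=\ln(4ns_0/\delta)$. Let $\Lambda_B=\Lambda_1$ for small blocks and $\Lambda_B=\Lambda_2$ for large ones.

**Algorithm 2: *Ladder-and-Score* (multiplicative objective)**

1. Compute labels by Lemma 7, and form the blocks of $[n]$.
2. Give each block $B$ information at least $\alpha(|B|-1)\Lambda_B$. Experiments for different blocks share rounds according to the schedule of Appendix B.4.
3. Sort each block by total score, and merge by Lemma 5(b).

**Theorem 8 (*Ladder-and-Score*: Correctness and Sample Complexity).** *For all $n,k,m,\epsilon,\delta$, Algorithm 2 is $(\epsilon,\delta)$-PAC for the multiplicative objective, and always stops within*
$$\big(1+O(\xi)+O_\xi(\epsilon^2+1/\ln n)\big)F_{\rm mul}$$
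*rounds. For fixed $\xi$, this is $O\big(\frac n{m\epsilon^2}\ln\frac n\delta\big)$.*

## 6 Lower Bound

**Theorem 9 (Lower Bound on Sample Complexity).** *Take either objective, and let $F$ be the corresponding one of $F_{\rm add}$ and $F_{\rm mul}$. For every $(\epsilon,\delta)$-PAC algorithm that plays sets of size at most $k$, there is an instance on which*
$$\Pr\big(\tau\ge(1-O(\xi))F\big)\ge1-\delta-o(1).$$

**Proof (sketch).** For a function $h$ on items, let $V_h$ be the sum of $\mathrm{Var}_p(h)$ over all stages of a run. We use the following change of measure.

**Lemma 10.** *Let $h:[n]\to\{-1,0,1\}$, $\gamma\le\xi$ and $\Lambda>0$. Let $P$ and $Q$ be the laws of a run under log-weights $u$ and $u+\gamma h/2$, and compute $V_h$ under $u$. Let $E$ be an event of the run on which the algorithm stops and $V_h\le8(1-3\xi)\Lambda/\gamma^2$. Then*
$$P(E)\le e^{(1-\xi)\Lambda}Q(E)+\frac2{\xi^2\Lambda}.$$

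Plant about $n/\ln n$ items at each of the log-weights $\pm\gamma/2$, and put the rest at $0$. Suppose the algorithm neglects two items at $0$ and ranks them between the two planted groups. Raising the later one and lowering the earlier one creates an error, from which the two items can be read off. About $n^{2-o(1)}$ such errors are mutually exclusive, so their average probability is at most $\delta/n^{2-o(1)}$. This leads to $V_{e_i}\ge(4-O(\xi))\gamma^{-2}\ln(n^2/\delta)$ for most items. One round adds at most $I_{k,m}$ to $\sum_iV_{e_i}$, which gives the first term of $F$.

The second terms come from widely separated pairs of items, or triples in the case of $J_3$. The full proof is in Appendix C. ∎

**Proof of Theorem 1.** Theorem 9 gives the lower bounds as $\xi\to0$. For the upper bounds, let $\delta'=\delta/\ln n$. With probability $\delta-\delta'$, stop at once with an arbitrary ranking. Otherwise run Algorithm 1 or 2 with confidence parameter $\delta'$. The error probability is at most $\delta$, and replacing $\delta$ by $\delta'$ multiplies $F$ by $1+o(1)$. The expected cost is therefore at most $(1-\delta+O(\xi)+o(1))F$. Let $\xi\to0$. ∎

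**Remark 2.** For $m=1$ the first term of each maximum dominates, and $I_{k,1}=1-1/k$. In particular, multiplicative ranking from duels takes $(1-\delta+o(1))\frac n{2\epsilon^2}\ln\frac{n^2}\delta$ comparisons.

**Remark 3.** For fixed $\delta$, both complexities equal $(1-\delta+o(1))\,8n\ln n/(I_{k,m}\gamma^2)$. Resolving a log-gap $\gamma$ at every scale then costs no more than the additive objective, which demands that resolution only at the top. For polynomially small $\delta$, the second term of $F_{\rm mul}$ can take over.

## 7 Conclusion and Future Work

We have found the leading constant of PAC ranking in the PL model for every subset size and feedback length. We have also shown that the $m$-fold gain from top-$m$ feedback needs no assumption on the weights. The constants are exact in the limit of large $n$ and small $\epsilon$. Their values at fixed $\epsilon$, and their analogues in other random utility models, remain open.

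# Supplementary Material

## A Appendix for Section 4

### A.1 Proof of Lemma 2

Let $h=e_i-e_j$, $D=X_i-X_j$ and $\Delta=u_i-u_j$. Since $w_i=w_j$, we have $\beta\le\Delta\le\eta$.

**Moments.** Let $W_x$ indicate that $x$ is drawn, and let $A_x=\sum_{U\text{-stages}}\pi_x$. Reveal each stage in two steps: first whether it is a $U$-stage, and then the item. Let $\mathcal G_r$ be the information available between the two steps of stage $r$.

The contribution $a_r$ of stage $r$ to $A_x$ equals $\Pr(x\text{ is drawn at stage }r\mid\mathcal G_r)$. Hence $\mathbf EA_x=\mathbf EW_x$ and $\mathbf E[\sum_{r'\ge r}a_{r'}\mid\mathcal G_r]\le1$. Apply the second bound repeatedly to the last index in
$$A_x^\ell\le\ell!\sum_{r_1\le\dots\le r_\ell}a_{r_1}\cdots a_{r_\ell}.$$
This gives $\mathbf EA_x^\ell\le\ell!\,\mathbf EW_x$. So $Y=W_i+W_j+A_i+A_j$ satisfies
$$\mathbf EY^\ell\le4^\ell\,\ell!\,q\qquad(\ell\ge1). \tag{2}$$

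**Comparison with the likelihood score.** Define
$$M=\sum_{U\text{-stages}}\big(h(\text{drawn})-\pi(h)\big),\qquad G=\sum_{\text{all stages}}\big(h(\text{drawn})-p(h)\big).$$
Both are sums of martingale differences, which we call $M_r$ and $G_r$. Thus $\mathbf EM^2=\mathcal V$ and $\mathbf EG^2\le\mathbf E\sum(p_i+p_j)=q$. Moreover, $G_r-M_r$ is $\mathcal G_r$-measurable and $\mathbf E[M_r\mid\mathcal G_r]=0$. Hence $\mathbf E[MG]=\mathbf EM^2$.

The surrogate probabilities are within a factor $e^\eta$ of $\pi$. So $|D-M|\le2\eta Y$, $|M|\le Y$ and $|D|\le2Y$. By (2) and Cauchy–Schwarz,
$$\mathbf ED^2=\mathcal V+O(\eta q),\qquad\mathbf E[DG]=\mathbf ED^2+O(\eta q). \tag{3}$$

**The mean.** Consider the log-weights $u-th$ for $0\le t\le\Delta$, and mark the corresponding quantities with a subscript $t$. The surrogate is $\eta$-accurate along this whole path, so (2) and (3) hold for each $t$.

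For any function $\Phi$ of the observation, differentiating the likelihood gives $\frac d{dt}\mathbf E_t\Phi=-\mathbf E_t[\Phi G_t]$. Taking $\Phi=W_i+W_j$ gives $|q_t'|\le\sqrt2\,q_t$, so $q_t=O(q)$. Taking $\Phi=D^2$ and using (2) gives $|\frac d{dt}\mathbf E_tD^2|=O(q)$. With (3), it follows that $\mathbf E_t[DG_t]=\mathcal V+O(\eta q)$ for all $t$.

At $t=\Delta$ the weights of $i$ and $j$ have been exchanged. The law of $S$ and the surrogate are both symmetric, so $\mathbf E_\Delta D=-\mathbf E_0D$. Therefore
$$2\,\mathbf ED=\int_0^\Delta\mathbf E_t[DG_t]\,dt=\Delta\big(\mathcal V+O(\eta q)\big)\ge(1-O(\eta))\,\beta\mathcal V,$$
where the last step uses $q\le4\mathcal V$.

**Conclusion.** Since $\beta\le1/8$, expanding the exponential and using (2) gives $\mathbf E[Y^3e^{\beta Y}]=O(q)$. Now apply $e^{-x}\le1-x+x^2/2+|x|^3e^{|x|}/6$:
$$\mathbf Ee^{-\beta D/2}\le1-\tfrac\beta2\mathbf ED+\tfrac{\beta^2}8\mathbf ED^2+O(\beta^3q)\le1-(1-O(\eta))\tfrac{\beta^2}8\mathcal V.\qquad∎$$

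### A.2 Proof of Lemma 3

Let $h=e_i-e_j$. We have
$$\mathrm{Var}_\pi(h)=\pi_i+\pi_j-(\pi_i-\pi_j)^2=\pi_i(1-\pi_i)+\pi_j(1-\pi_j)+2\pi_i\pi_j. \tag{4}$$

**(a)** Every risk set has at least two items, so $\pi_i,\pi_j\le3/4$. Then (4) gives $\mathcal V\ge q/4$.

Consider the stage with $|R|=z$. Every item at risk has $\pi_x\ge e^{-\eta}/z$, and $\mathrm{Var}_\pi(h)=\min_c\sum_x\pi_x(h(x)-c)^2$. So $\mathrm{Var}_\pi(h)$ is at least $e^{-\eta}$ times the variance of $h$ under the uniform law on $R$. That variance is
$$\frac{z-1}{z^2}\big(\mathbf 1(i\in R)+\mathbf 1(j\in R)\big)+\frac2{z^2}\mathbf 1(i,j\in R).$$
If $R$ were a uniform $z$-subset of $B$, its mean would be
$$\frac{2(z-1)}{zs}+\frac{2(z-1)}{zs(s-1)}=\frac2{s-1}\Big(1-\frac1z\Big). \tag{5}$$

We compare $R$ with a uniform subset. Let $Q\subseteq\{i,j\}$ have size $r\in\{1,2\}$. Suppose all of $Q$ is at risk at a stage of size $y\ge3$. By Bernoulli's inequality, no member of $Q$ is drawn with probability at least
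$$\big(1+e^\eta r/(y-r)\big)^{-1}\ge\big((y-r)/y\big)^{e^\eta}.$$
Multiplying over $y=z+1,\dots,\kappa$ gives $\Pr(Q\subseteq R\mid Q\subseteq S)\ge b_r^{e^\eta}$. Here $b_r=\binom zr/\binom\kappa r\ge z^2/(2\kappa^2)$ is the value for equal weights. Also $b_r^{e^\eta}\ge b_r\big(1-2\eta\ln(2\kappa^2/z^2)\big)$. Hence
$$\mathcal V\ge\frac{2e^{-\eta}}{s-1}\sum_{z=\kappa-\mu+1}^\kappa\Big(1-\frac1z\Big)\Big(1-2\eta\ln\frac{2\kappa^2}{z^2}\Big).$$
The average of $\ln(\kappa/z)$ over this range is at most its average over $1\le z\le\kappa$, which is at most $1$. So the sum is at least $I_{\kappa,\mu}-6\eta\mu\ge(1-12\eta)I_{\kappa,\mu}$.

**(b)** While both items are at risk, $|\pi_i-\pi_j|\le\eta(\pi_i+\pi_j)$. So (4) is at least $(1-\eta^2)(\pi_i+\pi_j)$. The expected sum of $\pi_i+\pi_j$ over these $U$-stages is the probability of a duel. That probability is at least $q/2$. ∎

## B Appendix for Section 5

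### B.1 Proof of Lemma 5

**(a)** Let $K=1/\xi$. Choose $r$ so that at most $\xi|U|$ items of $U$ have labels congruent to $r$ modulo $K$. Split each window $[r+\ell K,\,r+(\ell+1)K]$, $\ell\in\mathbb Z$, into maximal intervals of consecutive labels that occur in $U$. The items of $U$ with labels in one such interval form a block.

Its diameter is at most $K\xi^2=\xi$. Only labels congruent to $r$ are covered twice, and any two consecutive labels share a window.

**(b)** A pair $(i,j)$ is forced exactly when $\theta_i\ge\phi(\theta_j)$, where $\phi(t)=t+\epsilon$ or $\phi(t)=e^\gamma t$. Repeat the following step. Let $a$ be the least label of a remaining item. Output the first remaining item $x$ in the ranking of $g^{-1}\{a,a+1\}$.

That ranking is correct, so every remaining $y$ with label $a$ or $a+1$ has $\theta_y<\phi(\theta_x)$. Choose such a $y$ with label $a$. Any item $z$ with label at least $a+2$ has $\theta_z<\theta_y<\phi(\theta_x)$. So no remaining item is forced to precede $x$. ∎

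### B.2 Proof of Theorem 6

**Step 1.** There are $O(n/k)$ groups, so this step costs $O(nL/m)=o(F_{\rm add})$ rounds. By (P2), (P3) and Chernoff bounds, with probability at least $1-\delta/4$ the following hold in every set played:

- the heaviest item is drawn at least $t_0$ times;
- every win frequency over the first $t_0$ duels is within $1/13$ of its mean.

Then an item beats only lighter items. Also, the heaviest item of a set beats every item with at most a third of its weight. So $\theta_b$ never decreases, and at the end $\theta_b>1/3$.

**Step 2.** This step costs $O(\xi F_{\rm add})$ rounds. We use (P3) and Chernoff's bound, with the inequality $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$ for binary relative entropy. With probability at least $1-\delta/4$, the pivot is drawn at least $t$ times in each set, and
$$\big|\sqrt{\hat p_{ib}}-\sqrt{p_{ib}}\big|\le\epsilon/\sqrt\xi\qquad\text{for all }i. \tag{6}$$
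Condition on these events. Let $v_i=\theta_i/\theta_b$. Since $p_{ib}\le3/4$, we have $\max_i|\hat v_i-v_i|=o(1)$.

**Step 3.** If $g(j)\ge g(i)+2$, then $\hat v_i-\hat v_j\ge(e^\rho-1)\lambda$. So $g$ is ordered. It takes $O_\xi(1)$ values, so there are $O_\xi(1)$ blocks.

Heavy items have $\hat v_i>\lambda$. Hence they satisfy $\theta_i\ge\lambda/4$ and $\ln(\hat v_i/v_i)=o(1)$. It follows that $g$ is fine on $\mathcal H$.

Light items have $\hat v_i\le e^{2\rho}\lambda$, and so $\max(\theta_i,p_{ib})\le v_i\le\xi/600$. For a forced pair $(i,j)$ of light items,
$$p_{ib}-p_{jb}\ge\frac{\theta_b\,\epsilon}{(1+\theta_b)^2}\ge\frac\epsilon6,\qquad\text{so}\qquad\sqrt{p_{ib}}-\sqrt{p_{jb}}\ge\frac\epsilon{12\sqrt{p_{ib}}}>\frac{2\epsilon}{\sqrt\xi}.$$
By (6), the light set is ranked correctly.

Each set $g^{-1}\{a,a+1\}$ lies in the light set or in a block. By Lemma 5(b), it remains to show that Step 4 errs with probability at most $\delta/4$ and respects the budget. The blocks contain at most $|\mathcal H|^2$ forced pairs, counted with multiplicity. Fix one of them, $(i,j)$. Note that $u_i-u_j\ge1-\theta_j/\theta_i\ge\epsilon/\theta_i$.

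**Case A.** In a block of size at least $k$, the error probability is at most $e^{-\Lambda_2}$ by Corollary 4. These blocks together cost at most $(1+O(\xi))F_{\rm add}$ rounds.

In a smaller block, Lemma 3(b) and (P3) give $\mathcal V\ge(1-\xi^2)\lambda m/(4k)$. Lemma 2 with $\beta=\epsilon$ again bounds the error probability by $e^{-\Lambda_2}$. These blocks together cost $O_\xi(kL/(m\epsilon^2))$ rounds, which is at most $\xi F_{\rm add}$ by the choice of $\zeta$.

**Case B.** The played set has weight at most $\ln^2n+\xi n/600\le\xi n$. Let $y=\min(1,2m/n)$. By concavity,
$$\Pr(i\text{ is drawn})\ge1-e^{-\theta_im/(\xi n)}\ge1-e^{-\theta_iy/(2\xi)}\ge(1-2\xi)\,\theta_iy.$$
Apply Lemma 3(b) and Lemma 2 with $\beta=\epsilon/\theta_i$. Each round has exponent at least $(1-O(\xi))\epsilon^2y/8$. So the pair is misordered with probability at most $\delta/(4\ln^4n)$.

The cost is at most $(1+O(\xi))F_{\rm add}$. This is because $\epsilon^{-2}\max(8,4n/m)\ln(1/\delta)\le F_{\rm add}$ and $\frac n{m\epsilon^2}\ln\ln n=o(F_{\rm add})$.

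**Case C.** The surrogate is $2\xi$-accurate. By (P3), every heavy item $x$ has $\mathbf EW_x\ge\theta_xm/n\ge\lambda/(4n)$.

We claim that $\mathcal V\ge(1-o(1))q$. By (4), it suffices to show that $\mathbf E\sum_{U\text{-stages}}\pi_x^2=o(\mathbf EW_x)$ for $x\in\{i,j\}$. The left side equals $\mathbf E[W_x\pi_x^*]$, where $\pi_x^*$ is the value of $\pi_x$ at the stage that draws $x$.

When $y$ heavy items including $x$ are at risk, we have $\lambda/(4y)\le\pi_x\le4/(\lambda y)$. Let $z$ be the number of heavy items at risk when $x$ is drawn. There are three possibilities.

- $|S\cap\mathcal H|<\ln n$. The mean of $|S\cap\mathcal H|$ exceeds $\zeta\ln^2n$. By the hypergeometric Chernoff bound, this event has probability at most $e^{-\zeta\ln^2n/8}=o(1/n)$.
- $z\ge\sqrt{\ln n}$. Then $\pi_x^*=o(1)$.
- Neither holds. Then $A_x\ge\frac\lambda4\ln\frac{|S\cap\mathcal H|}z\ge\frac\lambda8\ln\ln n$. Since $\mathbf EA_x=\mathbf EW_x$, Markov's inequality shows that this has probability $o(\mathbf EW_x)$.

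This proves the claim. Hence $\mathcal V\ge(1-O(\xi))\,2\theta_im/n$. By Lemma 2 with $\beta=\epsilon/\theta_i$, each round has exponent at least $(1-O(\xi))\epsilon^2m/(4n)$. So the error probability is at most $e^{-\Lambda_2}$. Since $I_{k,m}\le m$, the cost is at most $(1+O(\xi))F_{\rm add}$.

In each case, a union bound over the forced pairs completes the proof. ∎

### B.3 Proof of Lemma 7

In this proof let $\rho=\xi^2/94$ and $\delta_0=\delta/(20n^2)$. We use two primitives. Each takes $O_\xi(L)$ duels and fails with probability at most $\delta_0$.

**Measuring a pair.** This estimates $u_x-u_y$, clipped to $[-1,1]$, to within $\rho$. Hoeffding's inequality suffices, because the clipped logit function is $6$-Lipschitz.

**Searching** (Feige et al., 1994). This locates $u_x$ in a sorted list of at most $n$ items, provided that all their log-weights differ from $u_x$ by more than $\rho/2$. We recall the argument. Build a balanced search tree on the gaps of the list, and extend each leaf by an infinite path whose nodes carry the same gap. At a node, compare $x$ with the ends of the node's interval and with its splitting item, if any. Each comparison is a majority of $O_\xi(1)$ duels. Move up if $x$ appears to lie outside the interval, and otherwise move to the indicated child. Each step moves towards the far end of the correct path with probability at least $3/4$. By Azuma's inequality, after $O(\ln(n/\delta_0))$ steps the walk is on that path except with probability $\delta_0$.

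Any $\lceil m/2\rceil$ pairs span at most $m+1$ items. So one round supplies a duel for each of them, and we can run $\lceil m/2\rceil$ primitives in parallel. Different primitives may be dependent, but each sees duels with the correct conditional law. A union bound over primitives therefore applies.

**The ladder.** We maintain a list of *rungs* whose log-weights decrease by more than $\rho$ at each step. Each processed item is attached to a rung within $3\rho$ of it in log-weight, and each rung is attached to itself. Items arrive in batches of at most $\lceil m/2\rceil$. For each batch, do the following.

1. For every $x$ in the batch, search among the odd-numbered rungs, and separately among the even-numbered rungs. At most one rung is within $\rho/2$ of $x$, so at least one search meets its hypothesis. Take the rungs inside or bounding the two returned gaps. There are at most six, and they include the neighbours of $x$ in the ladder.
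2. Measure $x$ against these rungs. Also measure all pairs within the batch, by playing the batch itself $O_\xi(L)$ times.
3. Take the members $x$ in turn. If some current rung was measured against $x$ with an estimate in $[-2\rho,2\rho]$, attach $x$ to it. Otherwise insert $x$ as a new rung, directly below the lowest rung measured to be heavier, or at the top if there is none.

An attachment is within $3\rho$, as required. In the case of an insertion, every rung measured against $x$ is more than $\rho$ away from it, and the sign of the difference is known. These rungs include the current neighbours of $x$, since each is an old neighbour or a member of the batch. So the invariant is preserved. There are $O(n/m)$ batches, each costing $O_\xi(L)$ rounds.

**Labels.** Measure all pairs of consecutive rungs, which takes $O_\xi(nL/m)$ rounds. Declare a *break* wherever the estimate exceeds $7\rho$. The true gap exceeds $6\rho$ at a break, and is at most $8\rho$ elsewhere.

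Between breaks, cut the ladder into runs of six rungs, the last run possibly shorter. Number the runs from the top, skipping one number at each break. Label each item by the run of its rung.

If two labels differ by at least $2$, then a break or a full run lies between the two rungs. The rungs then differ by more than $6\rho$, so the labelling is ordered. If two labels differ by at most $1$, the items differ by at most $11\cdot8\rho+6\rho=\xi^2$. So the labelling is fine.

We rely on at most $8n+n^2/2$ primitives, so the failure probability is at most $\delta/2$. ∎

### B.4 Proof of Theorem 8

The small blocks contain at most $ns_0$ pairs in total, and the large blocks at most $n^2$. By Lemma 7, Corollary 4 and Lemma 5, the error probability is at most $\delta/2+\delta/4+\delta/4$.

It remains to give the schedule. By (P1), one round can fully rank fresh uniform subsets of several blocks, provided that their sizes sum to at most $m+1$. A subset of size $\kappa$ gives its block information $f(\kappa)$. Let $n'\in[n,(1+\xi)n]$ be the sum of the block sizes.

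**Case 1: $m\ge s_0/\xi$.** Form a row of $n'$ slots, with $|B|$ consecutive slots for each block $B$. Concatenate $\ell=\lceil2\alpha\Lambda_1/(1-3\xi)\rceil$ copies of this row. Cut the result into successive segments of length $m+1$, shortening a segment whenever it would end inside a small block. Every segment but the last has length at least $(1-\xi)(m+1)\ge s_0$.

Each segment is one round. If it contains $\kappa$ slots of $B$, the round includes a uniform $\kappa$-subset of $B$. Here $\kappa\le|B|$, because $m+1\le n'$. A segment may meet two copies of a block, but by superadditivity of $f$ we may count the copies separately.

A copy of a small block of size $s$ is never cut, so it yields information $f(s)\ge(s-1)/2$. A copy of a large block is cut into pieces, all but two of which have size at least $s_0$. It yields information at least $s-\xi s-2H_s\ge(1-3\xi)s$. Since $2\Lambda_1\ge\Lambda_2$, every block receives what it needs.

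Using $J_m\le(m+1)/2$, the number of rounds is at most
$$\frac{\ell n'}{(1-\xi)(m+1)}+1\le(1+O(\xi))\frac{\alpha n\Lambda_1}{J_m}+O(n/m).$$

**Case 2: $m<s_0/\xi$.** Treat each block size $s\ge2$ separately.

If $s>m$, play uniform subsets of size $\min(s,k)$ from one block at a time. Each round yields information $\psi_s=I_{\min(s,k),m}$.

If $s\le m$, write $m+1=as+r$ with $0\le r<s$. Group the blocks of size $s$ into families of $a+1$. A round plays $a$ whole blocks of a family and a uniform $r$-subset of the remaining one, with the roles rotating. Over $a+1$ rounds, each block of the family receives information $\psi_s=af(s)+f(r)$. Only $O_\xi(1)$ blocks are left outside families. Playing them alone costs $O_\xi(L/\epsilon^2)$ rounds.

Put $\Psi_s=\frac s{s-1}\psi_s$. Apart from the leftover blocks, a block $B$ of size $s$ costs at most $s\alpha\Lambda_B/\Psi_s+1$ rounds. We claim that
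$$\Psi_s\ge(1-2\xi)I_{k,m}\ \text{ if }s>s_0\text{ or }s\ge k,\qquad\Psi_s\ge J_m\ \text{ otherwise.} \tag{7}$$

The first bound is immediate for $s\ge k$, and follows from (1) when $\max(m,s_0)<s<k$. When $s_0<s\le m$, it follows from $\psi_s\ge m+1-(a+1)H_s\ge(1-2\xi)(m+1)$.

For the second bound, note that $f(3)=7/6$, $f(4)=23/12$, and $f(s)\ge s/2$ for $s\ge5$.

- If $m<s<k$, then $\Psi_s=1$ for $m=1$, and $\Psi_s\ge f(m+1)\ge J_m$ for $m\ge2$.
- If $s=2\le m$, then $\Psi_s=a=\lceil m/2\rceil\ge J_m$.
- If $s=3\le m$, then $\Psi_s\ge\frac{7a}4+\frac{r-1}2=\frac m2+\frac a4$. This is $\frac74$ for $m=3$, is $\frac94$ for $m=4$, and is at least $\frac{m+1}2$ for $m\ge5$.
- If $4\le s\le m$, then $\frac s{s-1}f(s)\ge\frac{s+1}2$. So $\Psi_s\ge\frac{a(s+1)+r-1}2\ge\frac{m+1}2$.

This proves (7).

Finally, $\alpha\le(1+C\xi)/(4\epsilon^2)$, $\Lambda_1=\ln(n/\delta)+O_\xi(1)$ and $\Lambda_2=\ln(n^2/\delta)+O(1)$. In both cases, the total cost including Lemma 7 is therefore at most
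$$(1+O(\xi))F_{\rm mul}+O_\xi\Big(\frac{nL}m+\frac{n+L}{m\epsilon^2}\Big).$$
This implies the stated bound. ∎

## C Appendix for Section 6

Adding a constant to all log-weights does not change the feedback. The instances below are understood to be rescaled to maximum weight $1$.

### C.1 Proof of Lemma 10

Let $Z=\frac\gamma2(h-p(h))$ at each stage, so that $|Z|\le\gamma$. The log-likelihood ratio of a finite run is
$$\ln\frac{dP}{dQ}=\sum_{\text{stages}}\ln p(e^Z)-\sum_{\text{stages}}Z(\text{drawn}).$$
Since $p(Z)=0$, we have $\ln p(e^Z)\le e^\gamma\gamma^2\mathrm{Var}_p(h)/8$. On $E$, the first sum is therefore at most $e^\xi(1-3\xi)\Lambda\le(1-2\xi)\Lambda$.

The second sum is a $P$-martingale. Freeze it just before the first stage that would take $V_h$ above $8(1-3\xi)\Lambda/\gamma^2$. This does not change it on $E$, and the frozen martingale has second moment at most $2\Lambda$. By Chebyshev's inequality, its final value exceeds $\xi\Lambda$ in absolute value with probability at most $2/(\xi^2\Lambda)$. On the rest of $E$, we have $dP/dQ\le e^{(1-\xi)\Lambda}$. ∎

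### C.2 Proof of Theorem 9

We prove the bound separately for each term of $F$. In each case we use a random instance. Averaging then gives a fixed one.

**The first term.** Let
$$a=\lceil n/\ln n\rceil,\qquad\Lambda=\ln(a^2/\delta)=(1-o(1))\ln(n^2/\delta),\qquad v=4(1-4\xi)\Lambda/\gamma^2.$$
A sign vector $x\in\{-1,0,1\}^n$ defines the instance $u=\gamma x/2$, with law $P_x$. Under either objective, every (plus, minus) pair is forced. Say that the output *separates* $x$ if all pluses precede all minuses.

Draw $x$ uniformly among vectors with $a$ pluses and $a$ minuses. A zero item $i$ is *neglected* if the output separates $x$ and $V_{e_i}\le v$, computed under $x$. A neglected item is *high* if it precedes some plus, *low* if it follows some minus, and *middle* otherwise. We show that the expected number of each kind is $o(n)$.

*High and low items.* Let $E_{x,i}$ be the event that $i$ is high, and let $x'=x-e_i$. On $E_{x,i}$, the output is wrong for $x'$, and $i$ is the first minus of $x'$ in the output. So for fixed $x'$, the $a+1$ events $E_{x'+e_i,i}$ are disjoint, and their $P_{x'}$-probabilities sum to at most $\delta$.

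Hence the average of $P_{x'}(E_{x,i})$ over all $(x,i)$ is at most $\delta/(a+1)\le e^{-\Lambda/2}$. Apply Lemma 10 with $\Lambda/2$ in place of $\Lambda$. The average of $P_x(E_{x,i})$ is then at most $e^{-\xi\Lambda/2}+4/(\xi^2\Lambda)=o(1)$. Low items are handled symmetrically.

*Middle items.* Let $C_{ij}=\sum_{\text{stages}}p_ip_j$. Let $E_{x,i,j}$ be the event that $i$ and $j$ are middle, $j$ precedes $i$, and $C_{ij}\le\xi v$. On this event,
$$V_{e_i-e_j}=V_{e_i}+V_{e_j}+2C_{ij}\le2(1+\xi)v\le8(1-3\xi)\Lambda/\gamma^2.$$
Let $x'=x+e_i-e_j$. On $E_{x,i,j}$, the output is wrong for $x'$, its last plus is $i$, and its first minus is $j$. So for fixed $x'$, the $(a+1)^2$ corresponding events are disjoint errors.

The average of $P_{x'}(E_{x,i,j})$ is therefore at most $\delta/(a+1)^2\le e^{-\Lambda}$. By Lemma 10, the average of $P_x(E_{x,i,j})$ is $o(1)$.

Since $\sum_{j\ne i}C_{ij}=V_{e_i}$, a neglected item $i$ has at most $1/\xi$ partners $j$ with $C_{ij}>\xi v$. So the number $N$ of middle items satisfies $\mathbf E\binom N2\le o(n^2)+n/\xi$. Hence $\mathbf EN=o(n)$.

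*Counting rounds.* The output separates $x$ with probability at least $1-\delta$, and there are $n-o(n)$ zero items. By Markov's inequality, with probability at least $1-\delta-o(1)$ there are at least $(1-\xi)n$ items with $V_{e_i}>v$. On the other hand,
$$\sum_iV_{e_i}=\sum_{\text{stages}}\Big(1-\sum_ip_i^2\Big)\le\sum_{\text{stages}}\Big(1-\frac1{|R|}\Big)\le I_{k,m}\,\tau.$$
So with that probability $\tau\ge(1-O(\xi))\,4n\ln(n^2/\delta)/(I_{k,m}\gamma^2)$. This gives the first term for both objectives.

**The second term.** We use $d$ disjoint clusters of size $s$, of which $a$ will be perturbed.

- For the multiplicative objective, take $s=3$ if $m=3$, and $s=2$ otherwise. Take $d=\lfloor n/s\rfloor$ and $a=\lfloor d/\ln n\rfloor$.
- For the additive objective, take $s=2$, $d=1$ and $a=0$. We may assume $\delta<n^{-2}$, since otherwise the first term dominates.

Put $\Lambda=\ln((a+1)/\delta)$, which tends to infinity, and $v=8(1-3\xi)\Lambda/\gamma^2$.

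Cluster $c$ sits at the level $-c\Gamma$ in log-weight. The remaining items sit alone at the levels $-(d+1)\Gamma,-(d+2)\Gamma,\dots$. The spacing $\Gamma$ is chosen last, as large as needed. A cluster is either *flat*, or *tilted* by adding $\frac\gamma2(e_i-e_j)$ for an ordered pair $(i,j)$ inside it. A tilt makes that pair forced. In the additive case this holds because the cluster is at the top.

Tilt $a$ uniformly chosen clusters, by independent uniform ordered pairs. A flat cluster is *neglected* if the output respects all the tilts and some pair in the cluster has $V_{e_i-e_j}\le v$.

*Few clusters are neglected.* For a flat cluster $c$ and an ordered pair $(i,j)$ in it, consider the event that the output respects all tilts, $j$ precedes $i$, and $V_{e_i-e_j}\le v$. Add the tilt $(i,j)$ to the instance. On this event, $c$ is the only cluster whose tilt the output violates.

So each instance with $a+1$ tilts gives rise to $a+1$ disjoint errors of this form. Their average probability under that instance is at most $\delta/(a+1)=e^{-\Lambda}$. Apply Lemma 10, and sum over the at most six ordered pairs in a cluster. The expected number of neglected clusters is $o(d)$.

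Let $\bar V_c$ be the average of $V_{e_i-e_j}$ over the pairs in cluster $c$. By Markov's inequality, with probability at least $1-\delta-o(1)$,
$$\sum_{c\text{ flat}}\bar V_c\ge(1-\xi)\,dv. \tag{8}$$

*Counting rounds.* At a stage, let $z$ be the number of items at risk from the highest level present. By the calculation in (5), for large $\Gamma$ the stage adds at most
$$\frac2{s-1}\Big(1-\frac1z\Big)+\frac\xi m$$
to the left side of (8). Also, for large $\Gamma$, with probability $1-o(1)$ every stage in the first $\lceil F\rceil$ rounds draws from the highest level present. Within such a round, a stage with $z\ge2$ can only be followed by a stage with value $z-1$. This bounds the contribution of one round.

- If $s=2$, at most $\lceil m/2\rceil$ stages have $z=2$. The round adds at most $\lceil m/2\rceil+\xi$.
- If $s=m=3$, at most two stages have $z\ge2$, and at most one has $z=3$. The round adds at most $\frac23+\frac12+\xi=\frac23J_3+\xi$.
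- In the additive case, at most one stage has $z=2$. The round adds at most $1+\xi$.

So with probability at least $1-\delta-o(1)$, either $\tau\ge F$, or (8) gives
$$\tau\ge\frac{(1-\xi)dv}{2J_m/s+\xi}\ge(1-O(\xi))\frac{n\ln(n/\delta)}{4J_m\epsilon^2}$$
for the multiplicative objective, and
$$\tau\ge\frac{(1-\xi)v}{1+\xi}\ge(1-O(\xi))\frac{8\ln(1/\delta)}{\epsilon^2}$$
for the additive one. These are the second terms of $F_{\rm mul}$ and $F_{\rm add}$. ∎
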